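# Large Sample Asymptotics of Pseudo-Marginal Ergodic Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-marginal algorithm samples from a posterior distribution using only unbiased estimates of the likelihood. It is commonly tuned by optimizing an idealized chain with a normal target and normal log-likelihood noise, to which the true chain converges weakly as the number $T$ of observations grows. Weak convergence, however, does not determine the error of a long run. We show that convergence holds in total variation under weaker assumptions, and that ergodic averages satisfy a functional central limit theorem with the variance of the idealized chain over a sharp range of run lengths. For regular random effects models the range extends to $e^{cT}$ iterations, although the integrated autocorrelation time can be infinite for every $T$. For a class of posteriors containing the log-concave ones, and estimators of bounded relative variance, we give a necessary and sufficient condition for the autocorrelation time itself to converge. Finally, we prove that in random effects models the tuning which is optimal for the idealized chain asymptotically minimizes the true mean squared error at a given budget.

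## 1 Introduction

The pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009) runs a Metropolis–Hastings chain with a non-negative unbiased estimate in place of an intractable likelihood. The user must choose a proposal scale and the number $N$ of Monte Carlo samples per estimate, with the aim of obtaining accurate ergodic averages for the available computing time.

Schmon et al. (2021, Theorem 1) proved that, as $T\to\infty$, the rescaled stationary chain converges weakly to a pseudo-marginal chain with a normal target and parameter-independent normal noise. They tuned the algorithm by minimizing the integrated autocorrelation time of this limit, multiplied by the cost of an iteration. As they point out, their theorem does not imply that autocorrelation times converge. It therefore leaves open whether the criterion being minimized describes the error of the actual algorithm.

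We answer this question here. Theorem 1 strengthens weak convergence to total variation convergence. If the proposal density is also positive near the origin, it gives a central limit theorem for runs of length $o(\epsilon_T^{-2})$, where $\epsilon_T$ measures the error in the normal approximations, and this range is sharp. Theorems 2 and 4 reach much longer runs, exponentially long in $T$ for random effects models. Convergence of the autocorrelation time is false in general (Proposition 3), and Theorem 3 characterizes it under global conditions. Theorem 5 proves asymptotic optimality of the tuning rule among all proposal scales and all $N$. The parameter dimension is fixed throughout, and we do not verify our assumptions for particle filters. Proofs are given in the supplementary material following the references.

## 2 The Pseudo-Marginal Algorithm

### 2.1 Background

Let $\theta\in\Theta\subseteq\mathbb R^d$ have prior density $p(\theta)$ and likelihood $p(y_{1:T}\mid\theta)$. Given a non-negative unbiased estimator $\hat p(y_{1:T}\mid\theta)$, put $W=\hat p(y_{1:T}\mid\theta)/p(y_{1:T}\mid\theta)$, with $W=1$ where this is undefined. From $(\theta,W)$ the algorithm proposes $\theta'$, draws a new weight $W'$ at $\theta'$, and multiplies the usual Metropolis–Hastings ratio by $W'/W$.

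For a stationary reversible chain $(\chi_k)$ with kernel $P$ and invariant law $\mu$, write
$$
\operatorname{var}(f,P)=\lim_{M\to\infty}\frac1M E\Big[\sum_{k=1}^M\{f(\chi_k)-\mu(f)\}\Big]^2,\qquad \operatorname{iat}(f,P)=\frac{\operatorname{var}(f,P)}{\operatorname{var}_\mu(f)}
$$
for the asymptotic variance and the integrated autocorrelation time. Both may be infinite.

### 2.2 Literature review

The tuning rules of Pitt et al. (2012), Doucet et al. (2015) and Sherlock et al. (2015) assume that $\log W\sim\mathcal N(-\sigma^2/2,\sigma^2)$ at every parameter value. Schmon et al. (2021) obtained this model as a weak limit, following related work of Deligiannidis et al. (2018). For exact likelihoods, Schmon & Gagnon (2022) also proved convergence of the acceptance rate and the expected squared jump distance, which are one-step quantities. Other large-sample analyses give complexity bounds (Belloni & Chernozhukov, 2009), laws of large numbers (Kamatani, 2014), or Gibbs sampler mixing times deduced from total variation convergence of the targets (Ascolani & Zanella, 2024).

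Finiteness of the pseudo-marginal asymptotic variance, and bounds on it, are studied by Deligiannidis & Lee (2018), Andrieu et al. (2022) and Sherlock (2024). The first and last of these identify $E(W^2)$ as the decisive quantity.

The closest results on convergence of variances are those of Andrieu & Vihola (2015, Theorem 21) and Pitt (2026). The former concerns a fixed target and vanishing noise. The latter allows growing dimension, but concerns autoregressive proposals safeguarded by heavy-tailed independence moves, and assumes parameter-independent normal noise. We treat the unmodified random walk algorithm with its actual noise. One difficulty is that, for $\sigma>0$, even the limiting chain has no spectral gap (Andrieu & Vihola, 2015, Proposition 13).

## 3 Large Sample Asymptotics of Ergodic Averages

### 3.1 Notation and assumptions

The data have law $\mathbb P^Y$. Limits of data-dependent quantities are in $\mathbb P^Y$-probability, while $E$ and $\mathrm{pr}$ refer to the Monte Carlo randomness given the data. Constants are non-random.

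For a statistic $\hat\theta_T$ and a positive definite matrix $\Sigma$, put $x=T^{1/2}\Sigma^{-1/2}(\theta-\hat\theta_T)$. Let $\pi_T$ be the posterior density of $x$ and $G_T(\cdot\mid x)$ the law of a new weight drawn at $x$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and $G_\sigma$ the law of $e^Z$ for $Z\sim\mathcal N(-\sigma^2/2,\sigma^2)$.

**Assumption 1.** $\|\pi_T-\varphi\|_1\to0$.

**Assumption 2.** The proposal is $x'=x+\xi$, where $\xi$ has a possibly data-dependent density $\nu_T$, and

(i) $\|\nu_T-\nu\|_1\to0$ for a density $\nu$;

(ii) for some $s\in(0,1]$, with probability tending to one, $\nu_T(\xi)\ge s$ whenever $|\xi|\le3s$.

**Assumption 3.** For some $\sigma\ge0$, $\int\varphi(x)\,d_{\rm BL}\{G_T(\cdot\mid x),G_\sigma\}\,dx\to0$, where $d_{\rm BL}$ is the bounded Lipschitz metric.

Assumptions 1, 2(i) and 3 follow from Assumptions 1–3 of Schmon et al. (2021). We need neither uniformity in the noise limit nor a separate limit for the noise at equilibrium. For their fixed continuous proposal density, Assumption 2(ii) means $\nu(0)>0$. Some condition of this kind is needed for a central limit theorem, since a one-sided proposal is never accepted.

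Let $w_T(x,\cdot)$ and $w_\sigma$ be the quantile functions of $G_T(\cdot\mid x)$ and $G_\sigma$. On $\mathcal X=\mathbb R^d\times(0,1)$ define the probability densities
$$
\mu_T(x,u)=\pi_T(x)w_T(x,u),\qquad \mu(x,u)=\varphi(x)w_\sigma(u).
$$
Let $\chi_{T,k}=(X_{T,k},U_{T,k})$ be the Metropolis–Hastings chain for $\mu_T$ which proposes $x'$ as in Assumption 2 and $u'$ uniformly. Call its kernel $P_T$; from states with $\mu_T=0$ we accept every proposal. Then $\{X_{T,k},w_T(\chi_{T,k})\}$ is the rescaled pseudo-marginal chain. Define $(\chi_k)$ and $P$ in the same way from $\mu$ and $\nu$. This is the limiting chain of Schmon et al. (2021). Finally, put
$$
\epsilon_T=\|\pi_T-\varphi\|_1+\int_{\mathcal X}\varphi(x)\,|w_T(x,u)-w_\sigma(u)|\,dx\,du .
$$

### 3.2 Convergence over long runs

Write $S_{T,n}(f)=\sum_{k=1}^n\{f(X_{T,k})-\pi_T(f)\}$, and let $\mathbb B$ be a standard Brownian motion.

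**Definition 1.** Let $q\in[1,2]$ and let $M_T\to\infty$ be possibly data-dependent integers. We say that $\mathrm{CLT}_q(f,M_T)$ holds if $v=\operatorname{var}(f,P)$ is finite and the following are true.

(i) The process $\{M_T^{-1/2}S_{T,\lfloor tM_T\rfloor}(f)\}_{0\le t\le1}$ converges weakly to $v^{1/2}\mathbb B$. This holds both at stationarity and when $X_{T,0}$ has any fixed density $\pi_0$ and the initial weight is newly drawn.

(ii) At stationarity, $E|M_T^{-1/2}S_{T,M_T}(f)|^q\to E|v^{1/2}\mathbb B_1|^q$.

For $q=2$, part (ii) says that the mean squared error of the ergodic average is $\{v+o(1)\}/M_T$.

**Theorem 1.** *(a) Under Assumptions 1, 2(i) and 3, $\epsilon_T\to0$. For every $M$, the stationary chains satisfy*
$$
d_{\rm TV}\{\operatorname{law}(\chi_{T,0:M}),\operatorname{law}(\chi_{0:M})\}\le(3M+1)(\epsilon_T+\|\nu_T-\nu\|_1).
$$

*(b) Under Assumptions 1–3, $\mathrm{CLT}_q(f,M_T)$ holds for every bounded measurable $f$ whenever $M_T^{q/2}\epsilon_T\to0$.*

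*(c) For every $q\in[1,2]$ and every deterministic $M_T\to\infty$, there is an example satisfying Assumptions 1–3, with $M_T^{q/2}\epsilon_T$ bounded, in which $\mathrm{CLT}_q(f,M_T)$ fails for a bounded $f$.*

Since $w_T\to w_\sigma$ in measure, part (a) with fixed $M$ contains Theorem 1 of Schmon et al. (2021). The bound in (a) is informative for $o(\epsilon_T^{-1})$ iterations. Part (b) with $q=1$ gives the central limit theorem for $o(\epsilon_T^{-2})$ iterations.

### 3.3 Longer runs and the autocorrelation time

Much longer runs can be treated if the posterior has no deep valleys in a region carrying most of its mass. Put $m_T(x)=\int_0^1w_T(x,u)^2\,du$, the second moment of a new weight.

**Assumption 4.** There are a constant $A\ge1$ and data-dependent convex sets $C_T$ with the following properties, with probability tending to one. The set $C_T$ contains the closed unit ball, and for all $x\in C_T$, $t\in[0,1]$ and $|z|\le1$,
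$$
\pi_T(x)^2\le Ae^{-|x|/A}\,\pi_T\{(1-t)x+tz\},\qquad m_T(x)\le A .
$$

**Assumption 5.** $m_T\to e^{\sigma^2}$ in $\varphi$-measure.

**Theorem 2.** *Under Assumptions 1–5, let $f$ be measurable with $|f(x)|\le K(1+|x|)^\kappa$ for some $K,\kappa\ge0$. Then $\mathrm{CLT}_q(f,M_T)$ holds whenever*
$$
M_T^{q/2}\int_{\mathbb R^d\setminus C_T}(1+|x|)^{\kappa q}\pi_T(x)\,dx\to0 .
$$

The admissible run length no longer depends on the accuracy of the normal approximations. When $C_T$ carries all the mass, we may also let $M\to\infty$ before $T\to\infty$.

**Theorem 3.** *Under Assumptions 1–4 with $\pi_T(C_T)=1$, the following are equivalent:*

*(i) Assumption 5;*

*(ii) $\operatorname{var}(f,P_T)\to\operatorname{var}(f,P)$ for every measurable $f$ of polynomial growth;*

*(iii) $\operatorname{iat}(x_1,P_T)\to\operatorname{iat}(x_1,P)$, where $x_1$ is the first coordinate.*

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that the posterior densities are log-concave and that $\sup_xm_T(x)$ is bounded by a constant with probability tending to one. Then Assumption 4 holds with $C_T=\mathbb R^d$, so Theorem 3 applies.*

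## 4 Outline of the Proof of the Main Results

### 4.1 Dirichlet forms

Every subsequence has a further subsequence along which our hypotheses hold almost surely. We therefore fix the data, treat limits as deterministic, and discard finitely many $T$. In this section Assumptions 1–3 are in force.

For $a=(x,u)$ and $b=(x',u')$, define
$$
J_T(a,b)=\min\{\mu_T(a)\nu_T(x'-x),\,\mu_T(b)\nu_T(x-x')\},\qquad
\mathcal E_T(h)=\frac12\iint J_T(a,b)\{h(a)-h(b)\}^2\,da\,db .
$$
Let $\langle\cdot,\cdot\rangle_T$ be the inner product of $L^2(\mu_T)$ and $\|\cdot\|_{q,T}$ the norm of $L^q(\mu_T)$. For centred $r\in L^2(\mu_T)$, put
$$
\|r\|_{-1,T}^2=\sup_{h\ \text{bounded}}\{2\langle r,h\rangle_T-\mathcal E_T(h)\}.
$$
Equivalently, $\|r\|_{-1,T}$ is the least $K$ such that $|\langle r,h\rangle_T|\le K\mathcal E_T(h)^{1/2}$ for all $h\in L^2(\mu_T)$. Its square is the integral of $(1-t)^{-1}$ against the spectral measure of $r$. Hence (Kipnis & Varadhan, 1986)
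$$
\operatorname{var}(r,P_T)=2\|r\|_{-1,T}^2-\|r\|_{2,T}^2. \tag{1}
$$
We drop the subscript $T$ for the limiting chain.

The following standard estimate comes from the forward–backward martingale decomposition; see Wu (1999).

**Lemma 1.** *At stationarity, $E\max_{n\le M}|\sum_{k=1}^nr(\chi_{T,k})|^2\le32M\|r\|_{-1,T}^2$.*

### 4.2 Random paths

We bound $\|\cdot\|_{-1,T}$ by the canonical path method (Diaconis & Stroock, 1991; Yuen, 2000). Paths meeting regions of low density are discarded, and their total mass becomes a remainder term.

Fix $u_0\in(0,1)$. Given $a_0=a=(x,u)$, let $n=\max(1,\lceil|x|/s\rceil)$ and
$$
a_j=(x^{(j)},u_j),\qquad x^{(j)}=(1-j/n)x+(j/n)z_j\qquad(j=1,\dots,n).
$$
Here the $z_j$ are uniform on $\{|z|\le s\}$, the $u_j$ are uniform on $(u_0,1)$, and all are independent.

Choose a measurable set $D\subseteq\mathcal X$ and a measurable function $\psi(x)$ which is positive on $D$. Call the path *open* if $a\in D$ and $\mu_T(a_j)\ge\psi(x)$ for $j=1,\dots,n$. Let $\beta(a)$ be the probability that it is not open, and put
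$$
\Gamma(a)=(1+|x|)^{3d+3}\Big\{\mu_T(a)+\frac{\mu_T(a)^2}{\psi(x)}\Big\}1_D(a),\qquad F(x)=(1+|x|)^\kappa .
$$

**Proposition 1.** *Suppose that $\mu_T(F^q)$ and $\int F^2\Gamma$ are finite. Every $r$ with $\mu_T(r)=0$ and $|r|\le KF$ can be written as $r'+r''$, where $r'\in L^2(\mu_T)$ is centred and*
$$
\|r'\|_{-1,T}^2\le C\Big(1+\int\Gamma\Big)\int r^2\Gamma,\qquad
\|r''\|_{q,T}\le4K\|F\|_{q,T}\,\mu_T(\beta F^q)^{1/q}.
$$
*The constant $C$ depends only on $d$, $s$ and $u_0$.*

### 4.3 Application to the pseudo-marginal algorithm

We approximately solve the Poisson equation of the limiting chain by the resolvent method of Kipnis & Varadhan (1986), and use the solution for $P_T$. Mijatović & Vogrinc (2017) use the Poisson equation of a scaling limit in a similar way to build control variates. Proposition 1 controls the residual and leads to the following result.

**Proposition 2.** *Let $|f|\le KF$ and fix $u_0$. Suppose that $(D_T,\psi_T)$ can be chosen so that $\Gamma_T\le H_T$, where $F^2H_T\to F^2H$ in $L^1(\mathcal X)$. Put $\delta_T=\mu_T(\beta_TF^q)$.*

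*(a) If $M_T\to\infty$ and $M_T^{q/2}\delta_T\to0$, then $\mathrm{CLT}_q(f,M_T)$ holds.*

*(b) If $\delta_T=0$ for all $T$, then $\operatorname{var}(f,P_T)\to\operatorname{var}(f,P)<\infty$.*

Theorem 1(b), Theorem 2 and the sufficiency part of Theorem 3 follow from suitable choices of $(D_T,\psi_T)$. Necessity rests on the next lemma. It is related to the lower bound of Sherlock (2024, Theorem 2), but shows that the contribution of large weights adds to the variance of the limiting chain.

**Lemma 2.** *Let $r\in L^2(\pi_T)$ be centred, $\zeta_T=\pi_T*\nu_T$, $K\ge1$ and*
$$
B_T(K)=\{x:\pi_T(x)|r(x)|\ge1/K,\ \zeta_T(x)\le K\}.
$$
*For bounded $g$ on $\mathcal X$ and $L\ge\max(1,8K^2\|g\|_\infty)$,*
$$
\|r\|_{-1,T}^2\ge2\langle r,g\rangle_T-\mathcal E_T(g)+\frac1{4K^3}\int_{B_T(K)}\int_0^1w_T^2\,1(w_T>L)\,du\,dx .
$$

## 5 Random Effects Models

### 5.1 Statistical model and likelihood estimator

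Let $Y_1,Y_2,\dots$ be independent and identically distributed, and suppose that $p(y\mid\theta)$ is an integral over a latent variable. Each factor $p(Y_t\mid\theta)$ of the likelihood is estimated independently, using $N$ importance samples. Then
$$
W=\prod_{t=1}^T\frac1N\sum_{i=1}^N\bar w_{t,i}.
$$
Here the $\bar w_{t,i}$ are independent, and $\bar w_{t,i}$ is distributed as $\bar w(Y_t,\theta)$, the importance weight divided by $p(Y_t\mid\theta)$. Put $\gamma^2(y,\theta)=\operatorname{var}\{\bar w(y,\theta)\}$ and $l_T(\theta)=\sum_{t\le T}\log p(Y_t\mid\theta)$. Write $E^Y$ for expectation over the data.

### 5.2 Verifying the assumptions

Let $\Theta_0\subseteq\Theta$ be a closed ball centred at $\bar\theta$. Our condition on the weights is Assumption 4 of Schmon et al. (2021), with non-degenerate noise. Our conditions on the model are classical sufficient conditions for the Bernstein–von Mises theorem.

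**Assumption 6.** For some $\Delta\in(0,1)$, $\sup_{\theta\in\Theta_0}E\{\bar w(y,\theta)^{2+\Delta}\}\le\Lambda(y)$, with $E^Y\Lambda(Y_1)<\infty$. Each $\gamma^2(y,\cdot)$ is continuous on $\Theta_0$, and $\gamma^2=E^Y\gamma^2(Y_1,\bar\theta)>0$.

**Assumption 7.** (i) Each $\log p(y\mid\cdot)$ is twice continuously differentiable on $\Theta_0$, with $E^Y\sup_{\Theta_0}\|\nabla^2\log p(Y_1\mid\theta)\|<\infty$. The matrix $\Sigma^{-1}=-E^Y\nabla^2\log p(Y_1\mid\bar\theta)$ is positive definite.

(ii) For every $\varepsilon>0$ there is $c>0$ such that $\sup_{|\theta-\bar\theta|\ge\varepsilon}l_T(\theta)\le l_T(\bar\theta)-cT$ with probability tending to one.

(iii) The prior density is continuous and positive at $\bar\theta$.

We take $\hat\theta_T$ to be a maximizer of $l_T$ over $\Theta_0$.

**Theorem 4.** *Under Assumptions 6 and 7 there is $c>0$ with the following property. If Assumption 2 holds and $\gamma^2T/N_T\to\sigma^2\in(0,\infty)$, then Assumptions 1 and 3–5 hold. If also $|f(x)|\le K(1+|x|)^\kappa$ and the prior has a finite moment of order $2\kappa$, then $\mathrm{CLT}_2(f,M_T)$ holds for all $M_T\to\infty$ with $M_T\le e^{cT}$.*

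### 5.3 Two examples

An upper limit on the run length is unavoidable in Theorem 4.

**Proposition 3.** *Let $V_t\sim\mathcal N(0,\theta)$ and $Y_t\mid V_t\sim\mathcal N(V_t,1)$, with true value $\bar\theta=1$ and a uniform prior on $[1/2,3]$. Use the importance distribution $\mathcal N\{\theta y/(1+\theta),1/3\}$. Then Assumptions 6 and 7 hold, but $\operatorname{iat}(x_1,P_T)=\infty$ for every $T$, every $N$ and every $\nu_T$.*

Thus the autocorrelation time need not converge under the assumptions of Schmon et al. (2021). In this example it is the limiting autocorrelation time that describes the error of runs of length up to $e^{cT}$.

For a positive example, take a logistic mixed model with a normal prior on the coefficients, at most $n_0$ responses per cluster, and a normal random intercept of known variance $\tau^2$. The posterior is log-concave by Prékopa's theorem. The negative log-density of an intercept, given its cluster, has second derivative in $[\tau^{-2},\tau^{-2}+n_0/4]$. A normal importance density of variance $\tau^2$ centred at the mode therefore gives $\bar w\le(1+n_0\tau^2/4)^{1/2}$. Hence $m_T$ is uniformly bounded when $T/N_T$ is bounded. Under the conditions of Theorem 4, Corollary 1 then shows that the autocorrelation time converges.

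## 6 Efficient Implementation of the Random Walk Algorithm

Take $\nu_T=\mathcal N(0,\ell^2I_d/d)$ and denote the limiting kernel by $P_{\ell,\sigma}$. Schmon et al. (2021) numerically minimize
$$
\operatorname{ct}(\ell,\sigma)=\operatorname{iat}(x_1,P_{\ell,\sigma})/\sigma^2 .
$$
A budget of $b_T$ importance weights allows $M=\lfloor b_T/(NT)\rfloor$ iterations. Let $R_T(\ell,N)=E\{S_{T,M}(x_1)/M\}^2$ be the exact mean squared error of the resulting stationary run.

**Theorem 5.** *Let Assumptions 6 and 7 hold, and let the prior have a finite second moment. Then $\operatorname{ct}$ attains its minimum on $(0,\infty)^2$. There is $c>0$ such that, if $b_T/T^2\to\infty$ and $b_T\le e^{cT}$,*
$$
\frac{b_T}{T^2}\ \inf_{\ell>0,\ 1\le N\le b_T/T}R_T(\ell,N)\to\gamma^2\min_{\ell,\sigma}\operatorname{ct}(\ell,\sigma).
$$
*A possibly data-dependent choice $(\ell_T,N_T)$ attains this limit if $\{\ell_T,\gamma(T/N_T)^{1/2}\}$ converges to a minimizer of $\operatorname{ct}$. It attains the limit only if the distance from this pair to the set of minimizers tends to zero.*

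The infimum includes values of $N$ that are not proportional to $T$, so linear scaling is a conclusion of the theorem. The entries of Table 1 of Schmon et al. (2021) are therefore numerical estimates of the asymptotically optimal tuning of the actual algorithm.

# Supplementary Material

We use the subsequence reduction of Section 4.1 throughout. The letter $C$ denotes a constant, independent of $T$, which may change from line to line.

## S1 Convergence in Total Variation

*Proof of Theorem 1(a).* By Assumption 3, every subsequence has a further subsequence along which $G_T(\cdot\mid x)\to G_\sigma$ weakly for almost every $x$. For such $x$, $w_T(x,u)\to w_\sigma(u)$ for all $u$, because $w_\sigma$ is continuous. Both functions integrate to one, so Scheffé's lemma gives $\int|w_T(x,u)-w_\sigma(u)|\,du\to0$. This integral is at most 2. Dominated convergence gives $\epsilon_T\to0$, and the triangle inequality gives $\|\mu_T-\mu\|_1\le\epsilon_T$.

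Put $e_T=\epsilon_T+\|\nu_T-\nu\|_1$. Since the minimum is 1-Lipschitz in each argument, $\iint|J_T-J|\le2e_T$. Let $k_T(a,b)$ be the density of accepted moves from $a$, so that $\mu_T(a)k_T(a,b)=J_T(a,b)$ and $\int k_T(a,b)\,db\le1$. Then
$$
\iint\mu(a)|k_T(a,b)-k(a,b)|\,db\,da\le\iint|J_T-J|+\|\mu_T-\mu\|_1\le3e_T. \tag{2}
$$
The total variation distance between $P_T(a,\cdot)$ and $P(a,\cdot)$ is at most $\int|k_T(a,b)-k(a,b)|\,db$.

Couple the initial states maximally, and couple the transitions maximally for as long as the chains agree. Each $\chi_k$ has law $\mu$, so by (2) the probability of a first disagreement at any given transition is at most $3e_T$. Summing over the transitions and adding the initial error proves the bound. ∎

For bounded $h$, (2) also gives
$$
\mu(|P_Th-Ph|)\le6\|h\|_\infty e_T\to0. \tag{3}
$$

## S2 Proofs of Section 4

*Proof of Lemma 1.* Drop the subscript $T$. First let $r=(I-P)h$ with $h\in L^2$. Put
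$$
d_k=h(\chi_{k+1})-Ph(\chi_k),\qquad d_k^*=h(\chi_{k-1})-Ph(\chi_k),\qquad \iota_k=h(\chi_{k+1})-h(\chi_k).
$$
Each has second moment at most $2\mathcal E(h)$, because $\|h\|_2^2-\|Ph\|_2^2\le2\mathcal E(h)$. Moreover,
$$
2\sum_{k=1}^nr(\chi_k)=\sum_{k=1}^nd_k+\sum_{k=1}^nd_k^*-\iota_n+\iota_0 .
$$
The $d_k$ are martingale differences, and by reversibility so are the $d_k^*$ in reversed time. Apply Doob's inequality to the two sums, and use $\max_n\iota_n^2\le\sum_n\iota_n^2$. The maxima over $1\le n\le M$ of the four terms then have $L^2$ norms at most $2$, $4$, $1$ and $1$ times $\{2M\mathcal E(h)\}^{1/2}$. This gives the bound $32M\mathcal E(h)$.

For general $r$ with $\|r\|_{-1}<\infty$, put $h_\lambda=(\lambda+I-P)^{-1}r$. By the spectral theorem, $\mathcal E(h_\lambda)\le\|r\|_{-1}^2$ and $(I-P)h_\lambda\to r$ in $L^2$ as $\lambda\downarrow0$. Passing to the limit completes the proof. ∎

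*Proof of Proposition 1.* The law of the endpoint $a_n$ does not depend on the starting point. We can therefore run the paths from $a$ and $b$ with a common endpoint, and otherwise independently. Let $\omega(a,b)$ be the probability that both are open. It is symmetric, vanishes outside $D\times D$, and satisfies $1-\omega(a,b)\le\beta(a)+\beta(b)$. Define
$$
r'(a)=\int\omega(a,b)\{r(a)-r(b)\}\mu_T(b)\,db,\qquad r''=r-r'.
$$

Since $r$ is centred, $r''$ is given by the same integral with $1-\omega$ in place of $\omega$. Using $|r(a)-r(b)|\le2KF(a)F(b)$, we obtain
$$
|r''(a)|\le2KF(a)\{\beta(a)\mu_T(F)+\mu_T(\beta F)\}.
$$
Hence $\|r''\|_{q,T}\le4K\|F\|_{q,T}\|\beta F\|_{q,T}$. As $\beta^q\le\beta$, this is the second bound.

Put $\bar r=\int_D|r|\mu_T$, so that $\bar r^2\le\int r^2\Gamma$. Then $|r'|\le(|r|+\bar r)1_D$, so $r'\in L^2(\mu_T)$. It is centred by antisymmetry. For bounded $h$, define
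$$
L(a)=E\Big\{1(\text{the path from }a\text{ is open})\sum_{j=1}^n|h(a_j)-h(a_{j-1})|\Big\}.
$$
Because the two paths share their endpoint, $\omega(a,b)|h(a)-h(b)|\le\{L(a)+L(b)\}1_{D\times D}(a,b)$. Symmetrizing gives
$$
|\langle r',h\rangle_T|=\frac12\Big|\iint\omega(a,b)\{r(a)-r(b)\}\{h(a)-h(b)\}\mu_T(a)\mu_T(b)\Big|\le\int(|r|+\bar r)L\,\mu_T. \tag{4}
$$

Consecutive points $x^{(j-1)},x^{(j)}$ are within distance $3s$. By Assumption 2(ii),
$$
J_T(a_{j-1},a_j)\ge s\min\{\mu_T(a_{j-1}),\mu_T(a_j)\}.
$$
Also, $a_1,\dots,a_n$ are independent, each with density at most $Cn^d$, and $n\le C(1+|x|)$.

Write $L=L_1+L_2$, where $L_1$ is the contribution of the first step. For $a\in D$ with $\mu_T(a)>0$, the Cauchy–Schwarz inequality applied to each step gives
$$
L_1(a)^2\le\frac{Cn^d}{\min\{\mu_T(a),\psi(x)\}}\int J_T(a,b)\{h(a)-h(b)\}^2\,db,\qquad
L_2(a)^2\le\frac{Cn^{2d+2}}{\psi(x)}\,\mathcal E_T(h).
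$$
Since $\mu_T^2/\min(\mu_T,\psi)\le\mu_T+\mu_T^2/\psi$, it follows that
$$
\int_{\Gamma>0}\frac{\mu_T^2L^2}{\Gamma}\le C\mathcal E_T(h)\Big\{1+\int(1+|x|)^{-d-1}dx\Big\}\le C\mathcal E_T(h).
$$
A further application of the Cauchy–Schwarz inequality in (4) gives
$$
\langle r',h\rangle_T^2\le C\mathcal E_T(h)\int(|r|+\bar r)^2\Gamma\le C\mathcal E_T(h)\Big(1+\int\Gamma\Big)\int r^2\Gamma .\qquad ∎
$$

*Proof of Proposition 2.*

**Step 1: the limiting chain.** Apply Proposition 1 to $P$ with $u_0=1/2$, $D=\mathcal X$ and
$$
\psi_0(x)=\tfrac12e^{-(1+\sigma^2)/2}\varphi(x).
$$
We have $|x^{(j)}|\le\max(|x|,1)$ and $w_\sigma(u_j)\ge e^{-\sigma^2/2}$. Therefore
$$
\mu(a_j)\ge2\psi_0(x)\qquad(j\ge1), \tag{5}
$$
and every path is open. Consequently, for every centred $r$ bounded by a polynomial in $|x|$,
$$
\|r\|_{-1}^2\le C\int r^2H_0,\qquad H_0=(1+|x|)^{3d+3}\varphi(x)\{w_\sigma(u)+w_\sigma(u)^2\}. \tag{6}
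$$
By (1), $\operatorname{var}(f,P)<\infty$. Moreover, any $h\in L^2(\mu)$ with $\mathcal E(h)=0$ is orthogonal to all bounded centred functions, and so is constant. Thus $P$ is ergodic.

**Step 2: an approximate solution of the Poisson equation.** For each $\eta>0$ there is a bounded $g$ such that
$$
r=f-\varphi(f)-(I-P)g\quad\text{satisfies}\quad\int r^2(H+H_0)\le\eta^2. \tag{7}
$$
To see this, note that $F^2(H+H_0)$ is integrable, so by truncation it suffices to treat bounded $f$. Take $g_\lambda=\sum_{k\ge0}(1+\lambda)^{-k-1}P^k\{f-\varphi(f)\}$. The residual is $\lambda g_\lambda$. It is bounded by $2\|f\|_\infty$, and by ergodicity it tends to zero in $L^2(\mu)$ as $\lambda\downarrow0$. Since $\mu>0$ everywhere, dominated convergence gives (7).

**Step 3: the residual under $P_T$.** We have $\mu_T\le H_T$ on $D_T$ and $\beta_T=1$ outside $D_T$. Hence, for every $R$,
$$
\int_{|x|>R}F^q\mu_T\le\int_{|x|>R}F^2H_T+\delta_T .
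$$
Together with $\|\mu_T-\mu\|_1\to0$, this shows that $\mu_T(F^q)$ is bounded and $\pi_T(f)\to\varphi(f)$.

Fix $g$ as in (7) and put $r_T=f-\pi_T(f)-(I-P_T)g$. The functions $r_T/F$ are uniformly bounded, and by (3) they converge in $\mu$-measure to $r/F$. Thus $\int r_T^2H_T\to\int r^2H\le\eta^2$. Proposition 1 gives $r_T=r_T'+r_T''$ with
$$
\limsup_T\|r_T'\|_{-1,T}\le C\eta,\qquad\|r_T''\|_{q,T}\le C_g\delta_T^{1/q}. \tag{8}
$$
Here $C$ does not depend on $g$ or $\eta$.

Define the martingale $\mathcal M_{T,n}=\sum_{k=1}^n\{g(\chi_{T,k})-P_Tg(\chi_{T,k-1})\}$. Then
$$
S_{T,n}(f)=\mathcal M_{T,n}+P_Tg(\chi_{T,0})-P_Tg(\chi_{T,n})+\sum_{k=1}^nr_T(\chi_{T,k}).
$$
Apply Lemma 1 to $r_T'$ and the triangle inequality to $r_T''$. In case (a), $M_T^{1/2}\delta_T^{1/q}\to0$. At stationarity we therefore have
$$
\limsup_T\Big\|M_T^{-1/2}\max_{n\le M_T}|S_{T,n}(f)-\mathcal M_{T,n}|\Big\|_{L^q}\le C\eta. \tag{9}
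$$

**Step 4: the martingale.** Its conditional variances are $Q_T(\chi_{T,k-1})$, where $Q_T=P_T(g^2)-(P_Tg)^2$. Define $Q$ likewise from $P$. By (3), $\mu_T(|Q_T-Q|)\to0$.

Split $\{0,\dots,n_T-1\}$ into blocks of fixed length $L$. For any $n_T\to\infty$, stationarity and Theorem 1(a) give
$$
\limsup_TE\Big|\frac1{n_T}\sum_{k<n_T}Q_T(\chi_{T,k})-\mu(Q)\Big|\le E\Big|\frac1L\sum_{k<L}Q(\chi_k)-\mu(Q)\Big|.
$$
By the ergodic theorem the right side tends to zero as $L\to\infty$.

Thus $M_T^{-1/2}\mathcal M_{T,\lfloor tM_T\rfloor}$ has uniformly vanishing increments, and its predictable quadratic variation converges in probability to $t\mu(Q)$ for each $t$. These two properties imply weak convergence to $\mu(Q)^{1/2}\mathbb B$ (Ethier & Kurtz, 1986, Theorem 7.1.4). Azuma's inequality gives convergence of all moments at $t=1$.

The martingale decomposition for $P$ shows that $\mu(Q)=\operatorname{var}\{(I-P)g,P\}$. Since $\operatorname{var}(\cdot,P)^{1/2}$ obeys the triangle inequality, (1), (6) and (7) give
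$$
|\mu(Q)^{1/2}-\operatorname{var}(f,P)^{1/2}|\le C\eta. \tag{10}
$$
Letting $\eta\downarrow0$ in (9) and (10) proves the stationary functional limit theorem (Billingsley, 1999, Theorem 3.2). By the triangle inequality in $L^q$, it also proves convergence of the $q$th moment.

**Step 5: other initial laws.** The non-stationary start in Definition 1 has density $\pi_0(x)$ on $\mathcal X$. Let $\mathrm{pr}_0$ denote the resulting law of the chain. For any event $\mathcal A$ and any $L>0$,
$$
\mathrm{pr}_0(\mathcal A)\le L\,\mathrm{pr}(\mathcal A)+\int_{\mathcal X}(\pi_0-L\mu_T)^+,
$$
where $\mathrm{pr}$ refers to the stationary chain. The last term vanishes as $T\to\infty$ and then $L\to\infty$.

It follows that the quadratic variations also converge in probability under $\mathrm{pr}_0$. Likewise, the remainder in (9) vanishes in $\mathrm{pr}_0$-probability as $T\to\infty$ and then $\eta\downarrow0$. Since $\mathcal M_{T,n}$ is still a martingale, Step 4 gives the same weak limit. This proves (a).

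**Step 6: asymptotic variances.** If $\delta_T=0$, then $r_T''=0$ almost everywhere under $\mu_T$. Also $\mu_T(Q_T)=\operatorname{var}\{(I-P_T)g,P_T\}$. By (1) and (8),
$$
\limsup_T|\operatorname{var}(f,P_T)^{1/2}-\mu_T(Q_T)^{1/2}|\le C\eta .
$$
Since $\mu_T(Q_T)\to\mu(Q)$, part (b) follows from (10). ∎

*Proof of Lemma 2.* For $L'>L$, put
$$
h=\operatorname{sign}(r)\,1_{B_T(K)}\,\min(w_T,L')\,1(w_T>L),\qquad \mathcal I=\int_{\mathcal X}w_T|h| .
$$
The set $B_T(K)$ has finite Lebesgue measure, so $\mathcal I<\infty$. We have $\int h^2\le\mathcal I$, $\int|h|\le\mathcal I/L$ and $\int J_T(a,b)\,db\le\zeta_T(x)$. Writing $\mathcal E_T(g,h)$ for the bilinear form, we obtain
$$
\langle r,h\rangle_T\ge\mathcal I/K,\qquad\mathcal E_T(h)\le2K\mathcal I,\qquad|\mathcal E_T(g,h)|\le2K\|g\|_\infty\mathcal I/L .
$$
Use the test function $g+h/(2K^2)$ in the definition of $\|r\|_{-1,T}^2$. Its value exceeds that of $g$ by at least
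$$
\mathcal I\Big(\frac1{K^3}-\frac1{2K^3}-\frac{2\|g\|_\infty}{KL}\Big)\ge\frac{\mathcal I}{4K^3}.
$$
Now let $L'\to\infty$. ∎

## S3 Proofs of Section 3

*Proof of Theorem 1(b).* In Proposition 2, take $F=1$, $u_0=1/2$, $\psi_T=\psi_0$ and $D_T=\{\mu_T\le2\mu\}$. Then $\Gamma_T\le CH_0$, so it suffices to show that $\mu_T(\beta_T)\le C\epsilon_T$.

Outside $D_T$ we have $\mu_T\le2|\mu_T-\mu|$, so $\mu_T(D_T^c)\le2\epsilon_T$. By (5), a path from $D_T$ is open unless one of $a_1,\dots,a_n$ lies in
$$
O_T=\{(x',u'):u'>1/2,\ \mu_T(x',u')<\mu(x',u')/2\}.
$$
On $O_T$ we have $\varphi\le e^{\sigma^2/2}\mu\le2e^{\sigma^2/2}|\mu_T-\mu|$. Hence $\int_{O_T}\varphi(x')\,dx'\,du'\le C\epsilon_T$.

Draw $x$ from $\varphi$, and let $\rho(x',u')$ be the density of the expected occupation measure of $a_1,\dots,a_n$. We claim that $\rho\le C\varphi(x')$.

Given $x$, the occupation density is at most $Cn^{d+1}$. Thus $\rho$ is bounded, which proves the claim for $|x'|\le3s$. If $|x^{(j)}|>3s$ for some $j\ge1$, then $|x|>3s$ and
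$$
|x|-|x^{(j)}|\ge\frac{|x|-s}{n}\ge s\,\frac{|x|-s}{|x|+s}\ge\frac s2 .
$$
For $|x'|>3s$ it follows that
$$
\rho(x',u')\le C\int_{|x|\ge|x'|+s/2}(1+|x|)^{d+1}\varphi(x)\,dx\le C(1+|x'|)^{2d}e^{-s|x'|/2}\varphi(x')\le C\varphi(x').
$$
Since $\mu_T\le2\mu$ on $D_T$, we conclude that $\mu_T(\beta_T)\le2\epsilon_T+2\int_{O_T}\rho\le C\epsilon_T$. ∎

*Proof of Theorem 1(c).* Take $d=1$, $f=\operatorname{sign}$, $G_T(\cdot\mid x)=G_\sigma$, and the triangular proposal density on $[-1,1]$. Let $\varphi_T$ be $\varphi$ conditioned on $[-L_T,L_T]$, with $L_T$ so large that $\|\varphi_T-\varphi\|_1\le M_T^{-2}$. Put $\alpha_T=M_T^{-q/2}$ and
$$
\pi_T=(1-\alpha_T)\varphi_T+\alpha_T1_{[L_T+2,\,L_T+3]} .
$$
Then $\epsilon_T\le2\alpha_T+M_T^{-2}$ and $\pi_T(f)=\alpha_T$.

The stationary chain never changes component. With probability $\alpha_T$, $M_T^{-1/2}S_{T,M_T}(f)=M_T^{1/2}(1-\alpha_T)$. Otherwise it equals $\Xi_T-M_T^{1/2}\alpha_T$, where $\Xi_T$ is the normalized sum for the chain targeting $\varphi_T$. Part (b) applies to $\Xi_T$.

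If $q=1$, the limit law is therefore normal with mean $-1$. If $q>1$, the limiting $q$th absolute moment exceeds the value in Definition 1 by one. ∎

*Proof of Theorem 2.* For $x\in C_T$, the Paley–Zygmund inequality gives $G_T\{(1/2,\infty)\mid x\}\ge1/(4A)$. Hence $w_T(x,u)\ge1/2$ for $u>u_0=1-1/(4A)$. Take
$$
D_T=\{(x,u):x\in C_T,\ \pi_T(x)>0\},\qquad\psi_T(x)=\frac{\pi_T(x)^2e^{|x|/A}}{2A}.
$$
Paths from $D_T$ stay in $C_T$ by convexity, and are open by Assumption 4. Thus $\delta_T=\int_{C_T^c}F^q\pi_T$.

Taking $t=0$ in Assumption 4 gives $\pi_T(x)\le Ae^{-|x|/A}$ on $C_T$. Therefore
$$
\Gamma_T\le H_T=C(1+|x|)^{3d+3}e^{-|x|/A}(1+w_T^2)\,1_{C_T}(x).
$$
Let $H$ be the same expression with $w_\sigma$ in place of $w_T$ and without the indicator. Since $\epsilon_T\to0$ and $\varphi(C_T^c)\le\delta_T+\epsilon_T\to0$, we have $H_T\to H$ in $\mu$-measure.

Integrate first over $u$. Assumption 5 and the bound $m_T\le A$ on $C_T$ give $\int F^2H_T\to\int F^2H$. Scheffé's lemma then gives $F^2H_T\to F^2H$ in $L^1$, and Proposition 2(a) applies. ∎

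*Proof of Theorem 3.* If (i) holds, the preceding construction has $\delta_T=0$, and Proposition 2(b) gives (ii). Since $\pi_T\le Ae^{-|x|/A}$ almost everywhere, all moments of $\pi_T$ converge to those of $\varphi$. Hence (ii) implies (iii).

Assume (iii), and put $r_T=x_1-\pi_T(x_1)$. By (1), $\|r_T\|_{-1,T}\to\|x_1\|_{-1}<\infty$. Given $\eta>0$, choose a bounded $g$ with $2\langle x_1,g\rangle-\mathcal E(g)\ge\|x_1\|_{-1}^2-\eta$.

We have $r_T\mu_T\to x_1\mu$ and $J_T\to J$ in $L^1$. Hence $2\langle r_T,g\rangle_T-\mathcal E_T(g)\to2\langle x_1,g\rangle-\mathcal E(g)$. For fixed $K$ and all large $L$, Lemma 2 yields
$$
\limsup_T\int_{B_T(K)}\int_0^1w_T^2\,1(w_T>L)\,du\,dx\le4K^3\eta .
$$
Truncating both weights at $L$ shows that
$$
|m_T(x)-e^{\sigma^2}|\le\int_0^1\{w_T^2\,1(w_T>L)+2L|w_T-w_\sigma|+w_\sigma^2\,1(w_\sigma>L)\}\,du .
$$
Let $T\to\infty$, then $L\to\infty$, then $\eta\downarrow0$. This gives $\int_{B_T(K)}|m_T-e^{\sigma^2}|\varphi\to0$ for every $K$.

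Finally, $\int\zeta_T=1$ and $\pi_T|r_T|\to\varphi|x_1|$ in measure. Therefore
$$
\limsup_T\varphi\{B_T(K)^c\}\le\varphi\{x:\varphi(x)|x_1|\le2/K\}+1/K .
$$
The right side vanishes as $K\to\infty$, which proves (i). ∎

*Proof of Corollary 1.* If log-concave densities $\pi_T$ converge weakly to $\varphi$, then $\sup_xe^{|x|}|\pi_T(x)-\varphi(x)|\to0$ (Cule & Samworth, 2010, Proposition 2). For large $T$ we thus have $\pi_T(x)\le Ce^{-|x|}$ everywhere and $\pi_T\ge1/C$ on the unit ball, with $C$ depending only on $d$. By log-concavity, for $|z|\le1$,
$$
\pi_T\{(1-t)x+tz\}\ge\min\{\pi_T(x),1/C\}\ge\pi_T(x)/C^2 .
$$
Hence $\pi_T(x)^2\le C^3e^{-|x|}\pi_T\{(1-t)x+tz\}$. ∎

## S4 Proofs of Sections 5 and 6

We use the uniform law of large numbers of Jennrich (1969, Theorem 2). Averages of a function that is continuous in a parameter ranging over a compact set, and is dominated by an integrable function, converge uniformly almost surely.

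*Proof of Theorem 4.* **The posterior.** By Assumption 7(ii), $\hat\theta_T\to\bar\theta$, so $\nabla l_T(\hat\theta_T)=0$ for large $T$. Put
$$
\theta_T(x)=\hat\theta_T+T^{-1/2}\Sigma^{1/2}x,\qquad\lambda_T(x)=l_T\{\theta_T(x)\}-l_T(\hat\theta_T).
$$
Taylor's theorem and the uniform law for the Hessian give $\lambda_T(x)\to-|x|^2/2$ for each $x$.

Take $C_T=\{|x|\le\varepsilon T^{1/2}\}$. If $\varepsilon$ is small, then for large $T$ and all $x\in C_T$ we have $\theta_T(x)\in\Theta_0$, the prior density at $\theta_T(x)$ is within a factor two of $p(\bar\theta)$, and
$$
-0.6|x|^2\le\lambda_T(x)\le-0.4|x|^2 .
$$
Outside $C_T$, Assumption 7(ii) gives $\lambda_T\le-2cT$ for some $c>0$. The integral of $p\{\theta_T(x)\}e^{\lambda_T(x)}$ over $C_T^c$ is therefore at most $CT^{d/2}e^{-2cT}$. By dominated convergence on $C_T$, this function converges in $L^1$ to $p(\bar\theta)e^{-|x|^2/2}$.

Assumption 1 follows, together with
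$$
C^{-1}e^{-0.6|x|^2}\le\pi_T(x)\le Ce^{-0.4|x|^2}\qquad(x\in C_T). \tag{11}
$$
If the prior has a moment of order $2\kappa$, we also obtain
$$
\int_{C_T^c}(1+|x|)^{2\kappa}\pi_T(x)\,dx\le CT^{\kappa+d/2}e^{-2cT}. \tag{12}
$$
For $x\in C_T$ and $x'=(1-t)x+tz$ with $|z|\le1$, we have $x'\in C_T$ and $|x'|^2\le|x|^2+1$. By (11), $\pi_T(x)^2/\pi_T(x')\le Ce^{-0.2|x|^2}$. This gives the first inequality of Assumption 4.

**The noise.** Write $W=\prod_t(1+\xi_t)$, where the $\xi_t=N_T^{-1}\sum_i(\bar w_{t,i}-1)$ are independent and centred. For $\theta\in\Theta_0$,
$$
E\xi_t^2=\frac{\gamma^2(Y_t,\theta)}{N_T}\le\frac{\Lambda(Y_t)}{N_T},\qquad E|\xi_t|^{2+\Delta}\le\frac{C\Lambda(Y_t)}{N_T^{1+\Delta/2}}. \tag{13}
$$
The second bound is the Marcinkiewicz–Zygmund inequality. Hence $m_T=\prod_t(1+E\xi_t^2)\le\exp\{\sum_t\Lambda(Y_t)/N_T\}$ is bounded on $C_T$. This completes the verification of Assumption 4.

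Fix $x$. The uniform law gives $\sum_tE\xi_t^2\to\sigma^2$, and (13) gives $\sum_tE|\xi_t|^{2+\Delta}\to0$. In particular $\max_tE\xi_t^2\to0$, so $m_T(x)\to e^{\sigma^2}$. This is Assumption 5.

By Lyapunov's theorem, $\sum_t\xi_t$ converges weakly to $\mathcal N(0,\sigma^2)$. Markov's inequality gives $\max_t|\xi_t|\to0$ in probability. The von Bahr–Esseen inequality, with exponent $1+\Delta/2$, gives $\sum_t\xi_t^2\to\sigma^2$ in probability. Expanding the logarithm as in Deligiannidis et al. (2018), we find that $\log W$ converges weakly to $\mathcal N(-\sigma^2/2,\sigma^2)$. This gives Assumption 3.

The last assertion follows from (12) and Theorem 2 with $q=2$. ∎

*Proof of Proposition 3.* The marginal model is $\mathcal N(0,1+\theta)$. It is smooth and identifiable on a compact interval, so Assumption 7 holds, part (ii) by the uniform law.

The normalized weight is a ratio of two normal densities with the same mean, and with variances $\theta/(1+\theta)$ and $1/3$. Its law does not depend on $y$. Its $k$th moment is finite exactly when $k(1+\theta)/\theta>3(k-1)$, and is then continuous in $\theta$. Taking $k=5/2$ near $\theta=1$ verifies Assumption 6, with $\gamma>0$ because the two variances differ.

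Taking $k=2$ shows that $m_T=\infty$ whenever $\theta\in[2,3]$. Let $r=x_1-\pi_T(x_1)$. For large $K$, the set $B_T(K)$ meets this region in a set of positive measure. Lemma 2 with $g=0$, together with (1), gives $\operatorname{var}(x_1,P_T)=\infty$. ∎

*Proof of Theorem 5.* Since $\gamma>0$, continuity lets us shrink $\Theta_0$ so that the following holds. There are $s_0>0$ and a set $\mathsf Y_0$ of positive probability on which $\Lambda$ is bounded and $\inf_{\Theta_0}\gamma^2(y,\theta)\ge s_0^2$. Take $c$ and $C_T$ from the proof of Theorem 4 for this ball.

Put $\sigma_T=\gamma(T/N_T)^{1/2}$. If $(\ell_T,\sigma_T)\to(\ell,\sigma)\in(0,\infty)^2$, then the run length tends to infinity and is at most $e^{cT}$. Theorem 4 gives
$$
b_TT^{-2}R_T(\ell_T,N_T)\to\gamma^2\operatorname{ct}(\ell,\sigma)<\infty. \tag{14}
$$
It remains to show that, if the left side of (14) is bounded, then $(\ell_T,\sigma_T)$ stays in a compact subset of $(0,\infty)^2$.

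**A lower bound on the error.** With a normal random walk proposal, $P_T$ is a positive operator (Andrieu & Vihola, 2015, Proposition 16). Let $v_T=\operatorname{var}_{\pi_T}(x_1)$, which tends to one by (11) and (12). Write $\mathcal E=\mathcal E_T(x_1)$.

By Jensen's inequality for the spectral measure, the lag-$k$ autocorrelation is at least $(1-\mathcal E/v_T)^k$. It is therefore non-negative for all $k$, and at least $1/2$ for $k\le v_T/(2\mathcal E)$. Summing the autocovariances and using $M\le b_T/(NT)$ gives
$$
\frac{b_T}{T^2}R_T(\ell,N)\ge\frac{v_T}2\min\Big\{\frac{b_T}{T^2},\ \frac NT\max\Big(1,\frac{v_T}{2\mathcal E}\Big)\Big\}. \tag{15}
$$

**Upper bounds on $\mathcal E$.** Let $Y_t\in\mathsf Y_0$ and $\theta\in\Theta_0$. The bounds (13) hold for every $N\ge1$, so Hölder's inequality gives
$$
s_0^2\le E(N\xi_t^2)\le s_0^2/4+C\,\mathrm{pr}(N^{1/2}|\xi_t|>s_0/2)^{\Delta/(2+\Delta)} .
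$$
The probability on the right is thus bounded below, uniformly in $N$. Since $|(1+\xi)^{1/2}-1|\ge(1+|\xi|)^{1/2}-1$ for $\xi\ge-1$, there is $c_1>0$ such that
$$
E(1+\xi_t)^{1/2}=1-\tfrac12E\{(1+\xi_t)^{1/2}-1\}^2\le1-c_1/N .
$$
A positive limiting proportion of the observations lies in $\mathsf Y_0$, and the remaining factors are at most one. Hence, for some $c_2>0$ and all large $T$, $E(W^{1/2})\le e^{-c_2T/N}$ on $C_T$ for every $N$.

Now $\mathcal E\le2\iint x_1^2J_T(a,b)$. For $x\in C_T$ use $J_T\le\nu_T(x'-x)\{\mu_T(a)\mu_T(b)\}^{1/2}$ and Jensen's inequality. For $x\notin C_T$ use $\int J_T(a,b)\,db\le\mu_T(a)$ and (12). This gives
$$
\mathcal E\le2e^{-c_2T/N}\int_{C_T}x_1^2(\pi_T\zeta_T)^{1/2}\,dx+Ce^{-cT}.
$$
We have $\int\zeta_T=1$ and $\zeta_T\le C\ell^{-d}$. By (11) and the Cauchy–Schwarz inequality, the integral is at most $C\min(1,\ell^{-d/2})$. Thus
$$
\mathcal E\le C\min(1,\ell^{-d/2})e^{-c_2T/N}+Ce^{-cT},\qquad\mathcal E\le\ell^2/(2d), \tag{16}
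$$
where the second bound is half the variance of a proposed increment of $x_1$.

**Conclusion.** Suppose that the left side of (14) is bounded along a subsequence. By (15), both $N_T/T$ and $N_T/(T\mathcal E)$ are bounded. Since $N_T\ge1$, (16) gives $\mathcal E\le Ce^{-c_3T/N_T}$ for some $c_3>0$. If $N_T/T\to0$ along a further subsequence, this would force $N_T/(T\mathcal E)\to\infty$. Hence $N_T/T$ is bounded away from zero, and then so is $\mathcal E$. By (16), $\ell_T$ is bounded away from zero and infinity. This proves the compactness claim.

By (14), the scaled infimum in the theorem has upper limit at most $\gamma^2\inf\operatorname{ct}$. Take any sequence whose scaled error is within $o(1)$ of that infimum. By compactness, every subsequence has a further subsequence along which $(\ell_T,\sigma_T)$ converges in $(0,\infty)^2$. By (14), its limit minimizes $\operatorname{ct}$. This proves that the minimum is attained, identifies the limit of the scaled infimum, and gives the necessary condition. The sufficient condition is (14). ∎
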